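# A Short Proof of the Dennis–Moré Characterization of Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the iterates $x_{k+1}=x_k-B_k^{-1}Fx_k$ converge in $R^n$, without terminating, to a point $x^*$. Suppose also that $F$ is Gateaux differentiable near $x^*$, with a derivative that is continuous and nonsingular at $x^*$. Dennis and Moré proved that $x^*$ is a zero of $F$ and the convergence is Q-superlinear exactly when $B_k-F'(x^*)$, applied to the normalized step, tends to zero. We prove their theorem in full from one exact identity and one use of the triangle inequality. Each step is an equivalence, so necessity and sufficiency are obtained together, and $Fx^*=0$ is not assumed.

## 1. Introduction

Consider a mapping $F:R^n\to R^n$ and an iteration

$$(1.1)\qquad x_{k+1}=x_k-B_k^{-1}Fx_k,\quad k=0,1,\ldots,$$

in which the matrices $B_k$ are nonsingular. When the iterates have a limit $x^*$, we denote the error and the step by

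$$e_k=x_k-x^*,\qquad s_k=x_{k+1}-x_k=e_{k+1}-e_k .$$

Dennis and Moré [6, Theorem 2.2] showed that, if $F'$ is continuous and nonsingular at $x^*$, then Q-superlinear convergence to a zero depends only on how well $B_k$ reproduces $F'(x^*)$ in the direction of $s_k$. Their theorem is now the standard tool for quasi-Newton methods. It has been extended to nonsmooth and generalized equations by Dontchev [7] and by Adly and Ngai [2], among others.

The usual proofs are already short. They replace $F$ by its linearization plus a remainder, and then treat the two implications separately. One implication needs the fact that $\|s_k\|/\|e_k\|\to1$ under superlinear convergence. The other needs an estimate in which $\|e_{k+1}\|$ occurs twice and must be isolated.

The aim of this note is to replace these two arguments by one. We write $Fx_k-Fx^*$ exactly as a matrix times $e_k$, so that there is no remainder to carry. We then compare two ratios through their reciprocals, which makes the comparison symmetric.

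Section 2 contains the complete proof. Section 3 shows that the same argument yields two known variants. In Section 4 we set the proof beside the shortest earlier one known to us and credit its ingredients.

## 2. Characterization of Superlinear Convergence

Fix any norm on $R^n$, and give matrices the induced norm. We keep the standing convention of [6] that a sequence converging to $x^*$ has $e_k\ne0$ for all large $k$. Its convergence is *Q-superlinear* if $e_{k+1}=o(\|e_k\|)$. For (1.1) the convention implies $s_k\neq0$, since a zero step would give $Fx_k=0$ and make the sequence constant from then on.

We first observe that the new error may equally well be measured against the step.

**Lemma 2.1** *A sequence converging to $x^*$ does so Q-superlinearly if and only if $e_{k+1}=o(\|s_k\|)$.*

*Proof:* Since $e_k+s_k=e_{k+1}$, the triangle inequality gives, for large $k$,

$$(2.1)\qquad \left|\,\frac{\|e_k\|}{\|e_{k+1}\|}-\frac{\|s_k\|}{\|e_{k+1}\|}\,\right|\le 1 .$$

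So if either quotient tends to infinity, both do. ∎

**Theorem 2.2** (Dennis and Moré) *Let $D\subset R^n$ be open and convex, let $F$ be Gateaux differentiable in $D$, and let $x^*\in D$ be a point at which $F'$ is continuous and nonsingular. Let $\{x_k\}\subset D$ satisfy (1.1) and converge to $x^*$. Then*

$$(2.2)\qquad \lim_{k\to\infty}\frac{\|[B_k-F'(x^*)]s_k\|}{\|s_k\|}=0$$

*if and only if $Fx^*=0$ and the convergence is Q-superlinear.*

*Proof:* For each component $f_i$ of $F$, the mean value theorem applied to $t\mapsto f_i(x^*+te_k)$ gives $f_i(x_k)=f_i(x^*)+f_i'(z_{ik})e_k$ with $z_{ik}$ between $x^*$ and $x_k$. Let $J_k$ be the matrix with rows $f_i'(z_{ik})$. As $F'$ is continuous at $x^*$,

$$(2.3)\qquad Fx_k=Fx^*+J_ke_k,\qquad J_k\to F'(x^*).$$

Substitute $Fx_k=-B_ks_k$ and add $J_ks_k$ to both sides:

$$(2.4)\qquad (J_k-B_k)s_k=Fx^*+J_ke_{k+1}.$$

Consequently

$$
\begin{aligned}
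(2.2)\quad&\Longleftrightarrow\quad Fx^*+J_ke_{k+1}=o(\|s_k\|)\\
&\Longleftrightarrow\quad Fx^*=0\ \text{ and }\ e_{k+1}=o(\|s_k\|).
\end{aligned}
$$

The first equivalence holds because $J_k\to F'(x^*)$. In the second, the constant $Fx^*$ must vanish because $s_k$ and $J_ke_{k+1}$ tend to zero, and the factor $J_k$ may be removed or inserted because $J_k$ and $J_k^{-1}$ are bounded for large $k$, the limit $F'(x^*)$ being nonsingular. Now apply Lemma 2.1. ∎

In [6] the standing convention is also phrased as $s_k\ne0$ for all $k$, and the proof covers that reading too. The condition $e_k\neq0$ is used only in Lemma 2.1. At that point $Fx^*=0$, so $e_k=0$ would force $s_k=0$.

## 3. Extensions

The results of this section are known, and are not needed for Theorem 2.2. We include them to show that the shorter proof adapts as easily as the usual ones.

The smoothness of $F$ entered only through (2.3). Suppose merely that $F$ has a nonsingular Fréchet derivative at the single point $x^*$, so that $r_k=Fx_k-Fx^*-F'(x^*)e_k$ is $o(\|e_k\|)$. Then (2.3) holds for large $k$ with

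$$(3.1)\qquad J_k=F'(x^*)+\frac{r_ke_k^T}{e_k^Te_k},$$

since the last term has Euclidean operator norm $\|r_k\|_2/\|e_k\|_2$. The rest of the proof is unchanged, so the conclusion of Theorem 2.2 holds under this weaker assumption.

Because (2.4) is exact, it also transmits rates. See Cătinaş [4] for characterizations of the following kind.

**Corollary 3.1** *In addition to the hypotheses of Theorem 2.2, suppose that $\|F'(x)-F'(x^*)\|\le K\|x-x^*\|^p$ in $D$ for some $K,p>0$. Then the quotient in (2.2) is $O(\|e_k\|^p)$ if and only if $Fx^*=0$ and $e_{k+1}=O(\|e_k\|^{1+p})$.*

*Proof:* Put $\omega_k=\|e_k\|^p$, so that $\omega_k\to0$. For the matrices $J_k$ of Section 2, each row of $J_k-F'(x^*)$ is $O(\omega_k)$. The two equivalences following (2.4) therefore hold with $O(\omega_k\|s_k\|)$ in place of $o(\|s_k\|)$. That is, the quotient in (2.2) is $O(\omega_k)$ exactly when $Fx^*=0$ and $\|e_{k+1}\|/\|s_k\|=O(\omega_k)$.

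If either $\|e_{k+1}\|/\|s_k\|$ or $\|e_{k+1}\|/\|e_k\|$ is $O(\omega_k)$, then by (2.1) their reciprocals both tend to infinity and have ratio tending to one. Hence the other is $O(\omega_k)$ as well. ∎

## 4. Concluding Remarks

The original proof [6] passes through the new residual $Fx_{k+1}$. It linearizes $F$ between $x_k$ and $x_{k+1}$, and it also bounds $\|Fx_{k+1}\|$ above and below by multiples of $\|e_{k+1}\|$. It then finishes each implication by a separate argument. The proof in Nocedal and Wright [8, Section 3.3] passes through the Newton step and uses the convergence rate of Newton's method. Neither intermediate quantity occurs in Section 2.

The shortest earlier argument known to us linearizes only at $x^*$. It appears to be folklore; a version of its sufficiency half is in Sun and Tran-Dinh [10, Appendix A.9]. To obtain all of Theorem 2.2 in this way, one proceeds as follows.

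(a) Use the mean value theorem to show that $F$ is Fréchet differentiable at $x^*$, and deduce

$$(4.1)\qquad [F'(x^*)-B_k]s_k=Fx^*+F'(x^*)e_{k+1}+o(\|e_k\|).$$

(b) Let $k\to\infty$ to see that (2.2) forces $Fx^*=0$.

(c) For necessity, note that the right side of (4.1) is $o(\|e_k\|)$. Prove by the triangle inequality that $\|s_k\|/\|e_k\|\to1$, and convert $o(\|e_k\|)$ into $o(\|s_k\|)$.

(d) For sufficiency, invert $F'(x^*)$ to get $e_{k+1}=o(\|s_k\|)+o(\|e_k\|)$. Use the triangle inequality again to obtain $\|e_{k+1}\|\le\varepsilon_k(\|e_{k+1}\|+\|e_k\|)$ with $\varepsilon_k\to0$, and solve for $\|e_{k+1}\|$.

Our proof has counterparts of (a) and (b) of about the same length. The saving is in (c) and (d). The remainder in (4.1) is measured against $e_k$, while (2.2) is measured against $s_k$, and each implication has to reconcile the two scales in its own way. In (2.4) the vector $e_k$ does not occur, so both estimates give way to the single symmetric inequality (2.1). The only additional fact used is that matrix inversion is continuous. The gain is thus one of structure, in a theorem whose proof was never long.

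The ingredients are classical. The row-by-row mean value formula is in Ortega and Rheinboldt [9, Section 3.2]. Expressing differentiability by a factorization such as (2.3) is Carathéodory's idea; see Acosta and Delgado [1]. Formula (3.1) is Broyden's update [3] applied to $F'(x^*)$. For $n=1$ and $Fx^*=0$, an identity of the form (2.4) underlies the traditional error bound for the method of chords [5, Chapter 4]. The statement of Lemma 2.1 is implicit in [6], and (2.1) is the triangle inequality used in Lemma 2.1 of that paper, divided by $\|e_{k+1}\|$ instead of $\|e_k\|$. What we offer is the combination of (2.1) and (2.4) into one reversible proof of the whole theorem, which we have not seen elsewhere.
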